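# Capacity of Radial Kernels on Infinite Dimensional Input Spaces and Regularized Least Square Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the capacity of the reproducing kernel Hilbert spaces of radial kernels on subsets of a Hilbert space. For the Gaussian kernel and any bounded input set, the uniform covering numbers of the unit ball have the same exponent as the convex hull of the input set. The distribution-free learning rate has the same exponent as for the linear kernel. For general radial kernels we find a sharp smoothness threshold, which lies strictly between infinite differentiability and analyticity. On a Sobolev ball of input functions, kernels above the threshold learn with the exponent of linear regression. Below it, no algorithm improves the capacity independent exponent.

**Keywords:** regularized least square regression, reproducing kernel Hilbert space, covering number, integral operator, functional data.

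## 1 Introduction

Let $X$ be a bounded subset of a separable real Hilbert space $(E,|\cdot|)$, for instance a set of curves or images in $L^2$. Let $\rho$ be a probability measure on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho$. From an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the regularized least square algorithm computes

$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

Here $\mathcal H_K$ is the reproducing kernel Hilbert space (RKHS) of a kernel $K$ on $X$. We write $B_1$ for its unit ball, $\eta(x)=K(x,\cdot)$ for the feature map, and $L_K$ for the integral operator on $L^2_{\rho_X}$.

Sun and Wu [13] analysed (1.1) without using the capacity of $\mathcal H_K$. They characterized when $B_1$ has finite uniform covering numbers, and pointed out that estimates of these numbers were lacking for infinite dimensional $X$. This leaves two questions: how large is the capacity for functional inputs, and what is lost by ignoring it?

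We study both questions for radial kernels. By Schoenberg's theorem [10], every nonconstant continuous radial kernel on an infinite dimensional Hilbert space, normalized by $K(x,x)=1$, has the form

$$K(x,y)=\int_{[0,\infty)}e^{-t|x-y|^2}\,d\nu(t)\tag{1.2}$$

for a probability measure $\nu\ne\delta_0$. We assume that the *smoothness index*

$$\theta=\lim_{t\to\infty}\frac{\log\log(1/\nu[t,\infty))}{\log t}\in[0,\infty]$$

exists. It is $\infty$ for Gaussian kernels, $1$ for inverse multiquadrics, and $0$ for Laplace and Matérn kernels. Kernels with $0<\theta<1$ are infinitely differentiable but not analytic.

For a bounded set $A$ in a normed space, let $\mathcal N(A,\varepsilon)$ be its covering number and $d_n(A)=\inf_{\dim V\le n}\sup_{a\in A}\operatorname{dist}(a,V)$ its Kolmogorov width. Put

$$p(A)=\inf\{p>0:\log\mathcal N(A,\varepsilon)=O(\varepsilon^{-p})\},\qquad s(A)=\sup\{s\ge0:d_n(A)=O(n^{-s})\}.$$

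Let $p_K$ denote $p(B_1)$ for the supremum norm on $X$.

**Theorem 1.1.** *Let $K$ be given by (1.2). Assume $p=p(X)<\infty$ and put $\bar p=p(\operatorname{conv}X)$.*

(i) *If $\theta>\bar p/(\bar p+2)$, then $p_K=\bar p$.*

(ii) *If $\theta<p/(p+2)$, then $p_K=\max\{2,p(\eta(X))\}$. This equals $\max\{2,p\}$ when $\theta>0$.*

For convex $X$ the two cases cover every $\theta$ except the critical value.

To state the learning rate, define

$$\mathcal R_m=\inf_{\hat f}\ \sup_{\rho:\,f_\rho\in B_1}\mathbb E\|\hat f-f_\rho\|_{\rho_X}^2,\qquad \beta_K=\sup\{\beta:\mathcal R_m=O(m^{-\beta})\}.$$

The infimum is over all algorithms, and $\rho_X$ is arbitrary. Capacity independent analysis gives the exponent $1/3$ in [13] and $1/2$ in [16].

**Theorem 1.2.** *Let $K$ be given by (1.2), $p=p(X)<\infty$ and $s=s(X)$. With a suitable $\gamma$, algorithm (1.1) attains $\mathcal R_m$ up to an absolute constant. Moreover $\frac12\le\beta_K\le\frac{2s+1}{2s+2}$, and*

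(i) *$\beta_K=\frac{2s+1}{2s+2}$ if $\theta>1/(2s+1)$;*

(ii) *$\beta_K>\frac12$ if $\theta>p/(p+2)$ and $s>0$;*

(iii) *$\beta_K=\frac12$ if $\theta<p/(p+2)$.*

For $s=\infty$ the fractions are read as limits. The exponents in part (i) of both theorems are those of the linear kernel $\langle x,y\rangle$.

For example, let $X$ be a ball of the Sobolev space $H^\sigma([0,1]^d)$ in $E=L^2$. Then $s=\sigma/d$ and $p=\bar p=d/\sigma$, so all thresholds coincide.

| Kernel | Covering exponent $p_K$ | Learning exponent $\beta_K$ |
|---|---|---|
| $\theta>\frac d{2\sigma+d}$ | $d/\sigma$ | $\frac{2\sigma+d}{2\sigma+2d}$ |
| $0<\theta<\frac d{2\sigma+d}$ | $\max\{2,d/\sigma\}$ | $1/2$ |
| $e^{-\lvert x-y\rvert}$ | $\max\{2,2d/\sigma\}$ | $1/2$ |

In the first row, the usual rate $m^{-2/(2+p_K)}$ obtained from uniform covering numbers is too slow by a power of $m$. So this method loses even for the Gaussian kernel on a compact convex set.

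For the Gaussian kernel we can also measure the cost of nonlinearity below the level of exponents. Let $\lambda_n$ be the $n$-th largest eigenvalue of $L_K$.

**Theorem 1.3.** *Let $K(x,y)=e^{-t|x-y|^2}$ and $d_n(X)=O(n^{-s})$, where $t,s>0$. There is a constant $C$ such that, for every $\rho_X$,*

$$\lambda_n\le n^{-2s-1}e^{C\sqrt{\log n}},\qquad n\ge2.$$

*For every $t$ and $s$ there are such $X$ and $\rho_X$ for which the reverse inequality, with another positive constant, holds for infinitely many $n$.*

**Earlier work.** In finite dimension, covering numbers of the Gaussian RKHS were estimated in [17, 6, 12], with bounds that deteriorate with the dimension. For general $X$ and Lipschitz $\eta$, the convex hull estimates of [2] give $p_K\le\max\{2,p\}$, which is never below $2$. For Gaussian input measures the eigenvalues of the Gaussian kernel are explicit products; see [4] and [11, Appendix D].

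The closest general result is due to Cohen and DeVore [3]. It gives $s(\eta(X))\ge s(X)-1$ for holomorphic $\eta$, and thus nothing when $s(X)\le1$. We use their dyadic decomposition of $X$, but expand in vector blocks instead of scalar coordinates, which avoids the loss. The threshold comes from counting symmetric tensors after localizing $X$ at a scale that depends on $t$.

We do not treat the critical values of $\theta$. When the thresholds in a theorem differ, we do not determine the exact exponent between them.

Section 2 collects the tools. Theorem 1.1 is proved in Section 3, and Theorems 1.2 and 1.3 in Section 4.

## 2 Widths of the feature map

Let $F$ map a set into a Hilbert space. Its *rank* is the dimension of the span of its values. With $g$ an isonormal Gaussian process, put

$$r(F)=\sup_x|F(x)|,\qquad \ell(F)=\sup_{S\text{ finite}}\mathbb E\max_{x\in S}|\langle g,F(x)\rangle|.$$

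A subset of a Hilbert space is identified with its inclusion map. The letter $\tau$ stands for either $r$ or $\ell$. The first will control learning rates and the second covering numbers. For $n\ge0$ and $u>0$, define

$$\tau_n(F)=\inf_{\operatorname{rank}F_0\le n}\tau(F-F_0),\qquad \|F\|_{\tau,u}=\sup_{n\ge0}(n+1)^u\tau_n(F).$$

Both $r$ and $\ell$ are countably subadditive, and $\sqrt{2/\pi}\,r(F)\le\ell(F)\le\sqrt{\operatorname{rank}F}\,r(F)$. For a bounded scalar function $h$ and a bounded linear operator $A$,

$$\tau_n(hAF)\le\|h\|_\infty\|A\|\,\tau_n(F).\tag{2.1}$$

For $\ell$ this follows from the Sudakov–Fernique comparison inequality [15]. Consequently $\tau_n(F)=\inf_{\dim V\le n}\tau(P_V^\perp F)$, where $P_V^\perp$ projects onto $V^\perp$. In particular $r_n=d_n$. Also, $\tau_n(F)$ depends only on the kernel $\langle F(x),F(y)\rangle$, so we may use any realization of a feature map.

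**Lemma 2.1.** *Let $F=\sum_iF_i$ pointwise and $q=1/(1+u)$. Then*

$$\|F\|_{\tau,u}^q\le\sum_i\|F_i\|_{\tau,u}^q.\tag{2.2}$$

*For any positive weights $\zeta_i$,*

$$\|F\|_{\tau,u}\le\Big(\sum_i\zeta_i\operatorname{rank}F_i\Big)^u\sum_i\zeta_i^{-u}\tau(F_i).\tag{2.3}$$

**Lemma 2.2.** *Let $M$ be an $i$-linear map between Hilbert spaces, with $i\ge1$ and $\|M\|\le1$. If $r(F_j)\le1$ and $\ell(F_j)\le\Lambda$ for $j\le i$, then $\ell(M(F_1,\dots,F_i))\le2^{i+1}\Lambda$.*

Write $\operatorname{aco}A=\operatorname{conv}(A\cup-A)$. Its points are convex combinations of one point of $\operatorname{conv}A$ and one of $-\operatorname{conv}A$. Hence $p(\operatorname{aco}A)=p(\operatorname{conv}A)$.

**Lemma 2.3.** *Let $A$ be a bounded subset of a separable Hilbert space and $s>0$.*

(1) *$p(\operatorname{aco}A)\le\max\{2,p(A)\}$.*

(2) *If $\ell_n(A)=O(n^{-s})$, then $p(\operatorname{aco}A)\le2/(2s+1)$.*

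(3) *If $p(\operatorname{aco}A)<2/(2s+1)$, then $\ell_n(A)=O(n^{-s})$.*

These are forms of known tools. Lemma 2.1 combines the usual summation of approximation numbers with Rankin's weighting trick. Lemma 2.2 is an inequality of Chevet type, and Lemma 2.3 comes from [2, 7, 9]. Proofs are given in the Appendix.

We also use duality of entropy [1]: if $J$ is a bounded operator from a Hilbert space to a Banach space, the images of the unit balls under $J$ and $J^*$ have the same exponent $p(\cdot)$. For the inclusion $J:\mathcal H_K\to\ell_\infty(X)$, the second image is the closure of $\operatorname{aco}\eta(X)$, by the bipolar theorem. Therefore

$$p_K=p(\operatorname{aco}\eta(X)).\tag{2.4}$$

## 3 Capacity of radial kernels

The geometry of $X$ enters the upper bounds through one property.

**Definition.** Let $a,s>0$. We say that $X$ has *type $(a,s)$ for $r$* if there is a constant $C$ such that, for every integer $k\ge1$, one can find

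- mutually orthogonal subspaces $E_j$, $j\ge0$, with $\dim E_j\le2^jk$, whose closed span contains $X$, and
- a partition of $X$ into at most $\exp(Ck\log(2k))$ cells,

such that every cell $X'$ satisfies

$$r(P_j(X'-X'))\le Ck^{-a}2^{-js},\qquad j\ge0.\tag{3.1}$$

Here $P_j$ projects onto $E_j$. We say that $X$ has *type $(a,s)$ for $\ell$* if in addition

$$\ell(P_j(X'-X'))\le Ck^{1/2-a}2^{-js},\qquad j\ge0.\tag{3.2}$$

**Lemma 3.1.**

(1) *If $d_n(X)=O(n^{-s})$, then $X$ has type $(s,s)$ for $r$.*

(2) *If also $p(X)<1/a$ and $0<\lambda<1$, then $X$ has type $((1-\lambda)a+\lambda s,\ \lambda s)$ for $r$.*

(3) *If $\ell_n(X)=O(n^{-s'})$ and $0<s<s'$, then $X$ has type $(s+\frac12,s)$ for $\ell$.*

*Proof.* (1) Choose $V_j$ with $\dim V_j\le2^jk$ and $r(P_{V_j}^\perp X)\le C(2^jk)^{-s}$. Let $E_j$ be the orthogonal complement of $V_0+\dots+V_{j-1}$ in $V_0+\dots+V_j$. For $j\ge1$ we have $E_j\perp V_{j-1}$, so (3.1) holds for all of $X$. The bounded set $P_0X$ lies in dimension at most $k$. It can therefore be split into $(Ck^s)^k$ parts of diameter at most $k^{-s}$. Their preimages are the cells.

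(2) Partition $X$ into at most $e^{Ck}$ sets of diameter at most $k^{-a}$, and take the common refinement with the partition in (1). The left side of (3.1) is then at most $C\min\{k^{-a},k^{-s}2^{-js}\}$. Bound this minimum by the geometric mean with weights $1-\lambda$ and $\lambda$.

(3) Put $a=s+\frac12$ and construct $E_j$ as in (1), using $\ell$. For $j\ge1$ we obtain $\ell(P_jX)\le Ck^{-s}2^{-js'}$, which gives (3.2). Sudakov's inequality, recalled in (A.1), gives

$$\log\mathcal N(P_jX,k^{-a}2^{-js})\le Ck\,2^{-2j(s'-s)}.$$

These bounds sum to $O(k)$. So only finitely many of the covering numbers exceed one, and the common refinement of the induced partitions has at most $e^{Ck}$ cells. Finally, split $P_0X$ into $(Ck^a)^k$ parts of diameter at most $k^{-a}$. For $j=0$, (3.2) follows from $\dim E_0\le k$. ∎

Let $\eta_t$ be the feature map of $e^{-t|x-y|^2}$ on $X$. The following estimate is the main step. Its dependence on $t$ produces the threshold.

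**Proposition 3.2.** *Let $X$ have type $(a,s)$ for $\tau$. There is a constant $C$ such that, for all $t>0$ and $0<\varepsilon<\min\{1,s\}$,*

$$\|\eta_t\|_{\tau,u}\le\exp\Big(\frac{Ck\log(2k)}\varepsilon\Big),\qquad\text{where }k=\lceil t^{1/(2a+1)}\rceil,\quad u=\frac{s-\varepsilon}{1+\varepsilon}.$$

*Proof.* Use the subspaces and the partition belonging to this $k$. Fix a cell $X'$ and a point $x'\in X'$. For $x\in X'$ put $w(x)=\sqrt{2t}(x-x')$ and $w_j=P_jw$. Since $t\le k^{2a+1}$,

$$r(w_j)\le\delta_j:=C\sqrt k\,2^{-js}.$$

If $\tau=\ell$, we also have $\ell(w_j)\le\sqrt k\,\delta_j$.

On $X'$ the kernel factors as

$$e^{-t|x-y|^2}=e^{-|w(x)|^2/2}e^{-|w(y)|^2/2}\prod_je^{\langle w_j(x),w_j(y)\rangle}.$$

Expanding the exponentials realizes $\eta_t|_{X'}$ as the orthogonal sum of the maps

$$F_\alpha=e^{-|w|^2/2}\bigotimes_j\frac{w_j^{\otimes\alpha_j}}{\sqrt{\alpha_j!}},$$

where $\alpha$ runs over the finitely supported sequences of nonnegative integers. Each $w_j^{\otimes\alpha_j}$ is a symmetric tensor over $E_j$. Together with Lemma 2.2 and (2.1), this gives

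$$\operatorname{rank}F_\alpha\le\prod_j\binom{2^jk+\alpha_j-1}{\alpha_j},\qquad \tau(F_\alpha)\le2\sqrt k\prod_j\frac{(2\delta_j)^{\alpha_j}}{\sqrt{\alpha_j!}}.$$

We apply (2.3) with the weights $\zeta^\alpha=\prod_j\zeta_j^{\alpha_j}$, where $\zeta_j=2^{-1-(1+\varepsilon)j}$. Since $(1-\zeta)^{-1}\le e^{2\zeta}$ for $0\le\zeta\le\frac12$, the first sum satisfies

$$\sum_\alpha\zeta^\alpha\operatorname{rank}F_\alpha\le\prod_j(1-\zeta_j)^{-2^jk}\le\exp\Big(k\sum_j2^{-\varepsilon j}\Big)\le e^{Ck/\varepsilon}.$$

For the second sum, the Cauchy–Schwarz inequality gives, for $b\ge0$,

$$\sum_{i\ge0}\frac{b^i}{\sqrt{i!}}\le1+(e^{2b^2}-1)^{1/2}\le e^{2b+b^2}.$$

By the choice of $u$, we have $b_j:=2\delta_j\zeta_j^{-u}\le C\sqrt k\,2^{-\varepsilon j}$. Hence

$$\sum_\alpha(\zeta^\alpha)^{-u}\tau(F_\alpha)\le2\sqrt k\exp\Big(\sum_j(2b_j+b_j^2)\Big)\le e^{Ck/\varepsilon}.$$

Thus $\|\mathbf 1_{X'}\eta_t\|_{\tau,u}\le e^{Ck/\varepsilon}$. By (2.2), summing over the cells multiplies this bound by at most their number raised to the power $1+u$. ∎

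**Proposition 3.3.** *Let $K$ be given by (1.2) and let $X$ have type $(a,s)$ for $\tau$. If $\theta>1/(2a+1)$, then $\tau_n(\eta)=O(n^{-u})$ for every $0<u<s$.*

*Proof.* Realize all Gaussian feature maps in $\mathcal F=\bigoplus_{i\ge0}E^{\otimes i}$ by

$$\eta_t(x)=e^{-t|x|^2}\bigoplus_{i\ge0}\frac{(2t)^{i/2}x^{\otimes i}}{\sqrt{i!}}.\tag{3.3}$$

Then $\eta(x)$ is realized by the function $t\mapsto\eta_t(x)$ in $L^2(\nu;\mathcal F)$.

For $0\le c\le1$, let $\Gamma_c$ be the contraction of $\mathcal F$ that multiplies the $i$-th summand by $c^{i/2}$. For an integer $T\ge1$ and $t\in[T-1,T)$,

$$\eta_t(x)=e^{(T-t)|x|^2}\,\Gamma_{t/T}\,\eta_T(x).$$

Expanding the scalar exponential yields

$$\eta(x)=\sum_{T\ge1}\sum_{i\ge0}\frac{|x|^{2i}}{i!}A_{T,i}\eta_T(x),\qquad (A_{T,i}v)(t)=\mathbf 1_{[T-1,T)}(t)(T-t)^i\Gamma_{t/T}v.$$

Here $\|A_{T,i}\|^2\le\nu[T-1,\infty)$. By (2.1) and (2.2), with $q=1/(1+u)$,

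$$\|\eta\|_{\tau,u}^q\le\sum_{i\ge0}\Big(\frac{r(X)^{2i}}{i!}\Big)^q\ \sum_{T\ge1}\nu[T-1,\infty)^{q/2}\|\eta_T\|_{\tau,u}^q.$$

The first series converges. So does the second, because Proposition 3.2 bounds $\log\|\eta_T\|_{\tau,u}$ by $CT^{1/(2a+1)}\log(2T)$, while $\theta>1/(2a+1)$. ∎

We turn to lower bounds. Put $s_K=s(\eta(X))$.

**Proposition 3.4.** *Let $K$ be given by (1.2).*

(1) *$s_K\le s(X)$ and $p_K\ge p(\operatorname{conv}X)$.*

(2) *If $p=p(X)<\infty$ and $\theta<p/(p+2)$, then $s_K=0$ and $p_K\ge2$.*

*Proof.* (1) Choose $T$ with $\nu(0,T]>0$. Project (3.3) onto the summand $i=1$ and integrate over $(0,T]$. This defines a bounded operator $A$ with

$$A\eta(x)=h(x)x,\qquad h(x)=\int_{(0,T]}\sqrt{2t}\,e^{-t|x|^2}d\nu(t).$$

The function $1/h$ is bounded on $X$. So (2.1) gives $d_n(X)\le Cd_n(\eta)$, and $\operatorname{aco}X\subset C\,A(\operatorname{aco}\eta(X))$. Now use (2.4).

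(2) Choose $0<p'<p$ and $\theta'$ with $\theta<\theta'<p'/(p'+2)$. Along a sequence $\delta\to0$, the set $X$ contains $N=\lceil\exp(\delta^{-p'})\rceil$ points $x_i$ at mutual distances at least $\delta$.

Put $T=\delta^{-2}\log(2N)$. For $t\ge T$, the Gaussian Gram matrix of these points has off-diagonal entries at most $1/(2N)$, so it dominates $\frac12I$. For small $\delta$, the Gram matrix $G$ of $K$ therefore satisfies

$$G\succeq\mu I,\qquad \mu=\tfrac12\nu[T,\infty)\ge\tfrac12e^{-T^{\theta'}}=N^{-o(1)}.$$

The last step uses $(p'+2)\theta'<p'$.

If $\dim V\le N/2$, then $\sum_i\operatorname{dist}(\eta(x_i),V)^2$ is at least the sum of the $\lceil N/2\rceil$ smallest eigenvalues of $G$. Thus $d_{\lfloor N/2\rfloor}(\eta)^2\ge\mu/2$, and $s_K=0$.

A vector $v$ of values at the points $x_i$ has an interpolant of squared norm $v^\top G^{-1}v$. Hence $B_1$ interpolates all $2^N$ vectors with entries $\pm\sqrt{\mu/N}$. It follows that $\log\mathcal N(B_1,\frac12\sqrt{\mu/N})\ge N\log2$, and $p_K\ge2$. ∎

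*Proof of Theorem 1.1.* We have

$$\|\eta(x)-\eta(y)\|_K^2=2\int(1-e^{-t|x-y|^2})\,d\nu(t).$$

If $\theta>0$, then $\int t\,d\nu<\infty$, so $\eta$ is bi-Lipschitz on the bounded set $X$. In that case $p(\eta(X))=p$. Part (ii) now follows from (2.4), Lemma 2.3(1) and Proposition 3.4(2).

In (i), Proposition 3.4(1) gives $p_K\ge\bar p$. If $\bar p\ge2$, Lemma 2.3(1) gives $p_K\le\max\{2,p\}\le\bar p$.

Suppose $\bar p<2$. Take any $a\in(\frac12,1/\bar p)$ with $\theta>1/(2a+1)$. By Lemma 2.3(3), $\ell_n(X)=O(n^{-s'})$ for some $s'>a-\frac12$. By Lemma 3.1(3), $X$ has type $(a,a-\frac12)$ for $\ell$. Proposition 3.3, Lemma 2.3(2) and (2.4) then give $p_K\le1/a$. Let $a$ increase to $1/\bar p$. ∎

**Corollary 3.5.** *Let $p=p(X)<\infty$ and $s=s(X)$. Then $s_K=s$ if $\theta>1/(2s+1)$. If $s>0$ and $\theta>p/(p+2)$, then $s_K>0$. If $\theta<p/(p+2)$, then $s_K=0$.*

*Proof.* Proposition 3.4 gives the upper bounds, so assume $s>0$. For the first assertion, apply Lemma 3.1(1) and Proposition 3.3 with exponents increasing to $s$. For the second, choose $a<1/p$ with $\theta>1/(2a+1)$. Apply Lemma 3.1(2), with any width exponent in $(0,s)$ and a sufficiently small $\lambda$, and then Proposition 3.3. ∎

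The case $p(X)=\infty$ needs no further work. A volume estimate then shows $s(X)=0$, so Proposition 3.4(1) gives $p_K=\infty$ and $s_K=0$ for every radial kernel.

The upper bounds also hold for analytic kernels that are not radial, such as polynomial kernels.

**Proposition 3.6.** *Let $K$ be any kernel on $X$, with $p(X)<\infty$. Suppose there are constants $B,R$ such that, for every $x'\in X$,*

$$\eta(x)=\sum_{i\ge0}M_i(x-x',\dots,x-x')\qquad(x\in X,\ |x-x'|<1/R),$$

*where $M_i$ is $i$-linear and $\|M_i\|\le BR^i$. Then $s_K\ge s(X)$ and $p_K\le p(\operatorname{conv}X)$.*

*Proof.* The map $\eta$ is bounded and Lipschitz. By the preceding arguments, it suffices to show that type $(a,s)$ for $\tau$ implies $\|\eta\|_{\tau,u}<\infty$ for $0<u<s$.

Take $k=1$, define $\varepsilon>0$ by $u(1+\varepsilon)=s-2\varepsilon$, and normalize $\zeta_j=c\,2^{-(1+\varepsilon)j}$ by $\sum_j2^j\zeta_j=\frac12$. Put $\delta_j=\delta2^{-(s-\varepsilon)j}$, with $\delta$ so small that $\sum_j2R\delta_j\zeta_j^{-u}\le\frac12$.

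Refine the partition into finitely many cells of sufficiently small diameter. By (3.1), the maps $w_j=P_j(x-x')$ then satisfy $r(w_j)\le\delta_j$ on each cell. If $\tau=\ell$, (3.2) gives $\ell(w_j)\le\Lambda\delta_j$ with $\Lambda$ independent of $j$.

The term $M_i(w_{j_1},\dots,w_{j_i})$ has rank at most $\prod_l2^{j_l}$. By Lemma 2.2, its value of $\tau$ is at most $C\prod_l2R\delta_{j_l}$. With the weights $\prod_l\zeta_{j_l}$, both sums in (2.3) are bounded by geometric series. Summing over the cells by (2.2) finishes the proof. ∎

## 4 Integral operator and learning rates

The nonzero eigenvalues of $L_K$ are those of $\int\eta(x)\otimes\eta(x)\,d\rho_X$. Hence

$$n\lambda_{2n}\le\sum_{j>n}\lambda_j=\inf_{\dim V\le n}\int\operatorname{dist}(\eta(x),V)^2d\rho_X\le d_n(\eta)^2.\tag{4.1}$$

*Proof of Theorem 1.3.* Lemma 3.1(1) and Proposition 3.2 give $d_n(\eta_t)\le e^{C/\varepsilon}n^{-s+(s+1)\varepsilon}$. For large $n$, take $\varepsilon=(\log n)^{-1/2}$ and use (4.1). Small $n$ are covered by $\lambda_n\le1$. The following example gives the reverse inequality. ∎

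**Example 1.** Put $b=2s+1$ and $X=\{x\in\ell^2:|x_j|\le j^{-b/2}\}$, so that $d_n(X)=O(n^{-s})$. Let $\rho_X$ be the law of $(\omega_jj^{-b/2})_j$, where the $\omega_j$ are independent uniform signs. On its support,

$$K=c_0\prod_j\big(1+\omega_j\omega_j'\tanh(2tj^{-b})\big),\qquad c_0>0.$$

Each finite set $S\subset\mathbb N$ thus gives an eigenvalue of at least $c_0\prod_{j\in S}c_1j^{-b}$, where $c_1=\tanh(2t)$.

Fix a large integer $B$. There are at least $B^k$ subsets of $\{1,\dots,Bk\}$ of size $k$. At least $B^{k-1}/k^2$ of them have the same sum $I\le Bk^2$. For each such subset, form $S$ by choosing one integer from $[2^i,2^{i+1})$ for each of its elements $i$. This produces at least $n=\lceil2^IB^{k-1}/k^2\rceil$ eigenvalues of size at least $c_0(c_12^{-b})^k2^{-bI}$. Therefore

$$n^b\lambda_n\ge c_0(c_12^{-b}B^b)^k(Bk^2)^{-b}\ge e^k$$

for all large $k$, once $B$ is large enough. Since $n\to\infty$ and $\log n=O(k^2)$, this is the required lower bound.

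The dependence on $t$ in Proposition 3.2 also allows unbounded inputs.

**Corollary 4.1.** *Let $K$ be a Gaussian kernel on $E$, and let $X$ be closed and bounded with $d_n(X)=O(n^{-s})$. Suppose that a probability measure $\rho_X$ on $E$ satisfies*

$$\rho_X(E\setminus vX)\le Ce^{-cv^\kappa},\qquad v=1,2,\dots,$$

*with $c>0$ and $\kappa>2/(2s+1)$. Then $\lambda_n=O(n^{-2u-1})$ for every $0<u<s$.*

*Proof.* Let $X_v=vX\setminus\bigcup_{1\le v'<v}v'X$ and $\pi_v=\rho_X(X_v)$. The feature map with parameter $t$ on $vX$ is realized by $\eta_{tv^2}$ on $X$. By Proposition 3.2 and (2.2), the map $F=\sum_vv\sqrt{\pi_v}\,\mathbf 1_{X_v}\eta$ satisfies $\|F\|_{r,u}<\infty$. For every subspace $V$,

$$\int\operatorname{dist}(\eta(x),V)^2d\rho_X\le r(P_V^\perp F)^2\sum_vv^{-2}.$$

Now use the first two relations in (4.1). ∎

For instance, if the input is any random function whose $H^\sigma([0,1]^d)$ norm has sub-Gaussian tails, then $\lambda_n\le n^{-1-2\sigma/d+o(1)}$. No independence of coordinates is needed.

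It remains to convert widths into learning rates. Related bounds for worst-case eigenvalues and effective dimensions appear in [14, 5]. We prove the form needed here by the leave-one-out method, as in [16, 8], and Assouad's argument.

**Proposition 4.2.** *Let $K$ be a measurable kernel with separable RKHS and $\sup_xK(x,x)=1$. Put $N_m=\min\{n\ge1:d_n(\eta)\le n/\sqrt m\}$. Then*

$$\frac{N_m}{512m}\le\mathcal R_m\le\frac{12N_m}m,$$

*and (1.1) with $\gamma=N_m/m$ satisfies the upper bound.*

*Proof.* Write $N=N_m$ and $d_n=d_n(\eta)$. Note that $N\le m$.

*Upper bound.* Add an independent input $x_0$. Let $G$ be the Gram matrix of $x_0,\dots,x_m$, and put $W=G(G+m\gamma I)^{-1}$, $f_i=f_\rho(x_i)$ and $\xi_i=y_i-f_i$.

Multiply the objective in (1.1) by $m$. Adding the point $x_0$ with label $f_{\mathbf z,\gamma}(x_0)$ then leaves the minimizer unchanged. It follows that

$$(1-W_{00})(f_{\mathbf z,\gamma}(x_0)-f_0)=\sum_{j\ge1}W_{0j}\xi_j-((I-W)f)_0.$$

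By concavity, $W_{00}\le G_{00}/(G_{00}+m\gamma)\le\frac12$. Given the inputs, the $\xi_j$ are independent and centered, with variance at most one. Exchangeability of the inputs gives

$$\mathbb E\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}^2\le\frac4{m+1}\mathbb E\big[|(I-W)f|^2+\operatorname{tr}W^2\big].$$

The first term satisfies

$$|(I-W)f|^2\le f^\top(I-W)f=\min_{g\in\mathcal H_K}\Big\{\sum_i(f_i-g(x_i))^2+m\gamma\|g\|_K^2\Big\}\le m\gamma.$$

The eigenvalues of $G$ after the first $N$ sum to at most $(m+1)d_N^2$. So $\operatorname{tr}W^2\le\operatorname{tr}W\le N+(m+1)d_N^2/(m\gamma)$. The risk is therefore at most $4(\gamma+N/m+d_N^2/(m\gamma))\le12N/m$.

*Lower bound.* Minimality of $N$, or $d_0=1$ when $N=1$, gives $d_{N-1}\ge N/(2\sqrt m)$. Choose $N$ points whose Gram matrix $G$ has at least half the supremal determinant. Comparing with replacements of a single point shows that each feature vector has squared distance at least $d_{N-1}^2/2$ from the span of the others. These squared distances equal $1/(G^{-1})_{ii}$. Hence $\operatorname{tr}G^{-1}\le8m/N$.

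Put $h^2=N/(128m)$. For $\omega\in\{\pm1\}^N$, let the input be uniform on these points, and let $y\in\{\pm1\}$ have mean $h\omega_i$ at the $i$-th point. The minimal interpolant of these means has squared norm $h^2\omega^\top G^{-1}\omega$, whose average over $\omega$ is at most $1/16$. So all but a fraction $1/16$ of the sign vectors give a regression function in $B_1$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most

$$\frac mN\,h\log\frac{1+h}{1-h}\le\frac3{128},$$

and hence by total variation at most $\frac12$. Since $(v-h)^2+(v+h)^2\ge2h^2$, every algorithm has average risk at least $h^2/2$ over all $\omega$.

Clipping predictions to $[-h,h]$ does not increase any of these risks, and makes each at most $4h^2$. The inadmissible sign vectors then contribute at most $h^2/4$ to the average. Thus $\mathcal R_m\ge h^2/4$. ∎

*Proof of Theorem 1.2.* For $u\ge0$, monotonicity of the widths shows that $d_n(\eta)=O(n^{-u})$ if and only if $N_m=O(m^{1/(2u+2)})$. Proposition 4.2 therefore gives

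$$\beta_K=\frac{2s_K+1}{2s_K+2}.$$

Apply Proposition 3.4(1) and Corollary 3.5. ∎

Proposition 4.2 also shows that $\mathcal R_m=o(m^{-1/2})$ exactly when $d_n(\eta)\to0$. This is equivalent to compactness of the inclusion map, the property characterized in [13].

## Appendix: Proofs

**Proof of Lemma 2.1.** Put $S_i=\|F_i\|_{\tau,u}$. Discard zero terms and assume $\Sigma=\sum_iS_i^q<\infty$. Given $n$, let $n_i=\lceil(n+1)S_i^q/\Sigma\rceil-1$. Then $\sum_in_i\le n$. Since $1-uq=q$,

$$\tau_n(F)\le\sum_iS_i(n_i+1)^{-u}\le(n+1)^{-u}\Sigma^{1+u}.$$

This is (2.2). If $F_i$ has rank $D_i$, then $S_i\le D_i^u\tau(F_i)$, and so

$$S_i^q\le(\zeta_iD_i)^{1-q}\big(\zeta_i^{-u}\tau(F_i)\big)^q.$$

Hölder's inequality and (2.2) give (2.3). ∎

**Proof of Lemma 2.2.** Adjoin a point at which all $F_j$ vanish, and put $F=M(F_1,\dots,F_i)$. Changing one argument at a time gives

$$|F(x)-F(y)|^2\le i\sum_j|F_j(x)-F_j(y)|^2.$$

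Compare $\langle g,F(x)\rangle$ with $\sqrt i\sum_j\langle g_j,F_j(x)\rangle$, where the $g_j$ are independent. On any finite set, the Sudakov–Fernique inequality gives $\mathbb E\max_x\langle g,F(x)\rangle\le i^{3/2}\Lambda$. Since the process vanishes at the added point, taking absolute values at most doubles this bound. Finally, $i^{3/2}\le2^i$. ∎

**Proof of Lemma 2.3.** We use the inequalities of Sudakov and Dudley [15, Chapters 7 and 8]. With absolute constants, they state that

$$c\,\varepsilon\sqrt{\log\mathcal N(\operatorname{aco}A,\varepsilon)}\le\ell(A)\le Cr(A)+C\int_0^{r(A)}\sqrt{\log\mathcal N(A,\delta)}\,d\delta.\tag{A.1}$$

(1) Let $p'>\max\{2,p(A)\}$, and let $A_\varepsilon$ be a maximal $\varepsilon$-separated subset of $A$. Then $\log\mathcal N(A_\varepsilon,\delta)\le C\max\{\delta,\varepsilon\}^{-p'}$. By (A.1), $\ell(A_\varepsilon)=O(\varepsilon^{1-p'/2})$, and then $\log\mathcal N(\operatorname{aco}A_\varepsilon,\varepsilon)=O(\varepsilon^{-p'})$. Every point of $\operatorname{aco}A$ is within $\varepsilon$ of $\operatorname{aco}A_\varepsilon$, which proves the claim.

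(2) Choose $V$ with $\dim V\le n$ and $\ell(P_V^\perp A)\le Cn^{-s}$. Cover the projection of $\operatorname{aco}A$ onto $V$ by a volume estimate, and its projection onto $V^\perp$ by (A.1). This gives

$$\log\mathcal N(\operatorname{aco}A,2\varepsilon)\le n\log(C/\varepsilon)+Cn^{-2s}\varepsilon^{-2}.$$

Take $n=\lceil\varepsilon^{-2/(2s+1)}\rceil$.

(3) Let $e_k$ be the infimum of the radii for which $2^{k-1}$ balls cover $\operatorname{aco}A$. Apply Pisier's theorem ([9, Theorem 9.1]; see also [7]) to the operator $v\mapsto(\langle v,a\rangle)_{a\in A}$ with values in $\ell_\infty(A)$. It states that, with absolute constants $c,C>0$,

$$\ell_n(A)\le C\sum_{k\ge cn}k^{-1/2}(1+\log k)\,e_k.$$

The hypothesis gives $e_k=O(k^{-a})$ for some $a>s+\frac12$. The sum is then $O(n^{1/2-a}\log n)=O(n^{-s})$. ∎
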